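# Stable Limit Theory for Models of Strategic Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive limit distributions for the number of links in a class of sparse, exchangeable network formation games in which agents value common neighbors. Agents belong to finitely many tiers arranged on a circle. A link between consecutive tiers earns a premium if its endpoints share a neighbor in the preceding tier. We assume that the even tiers are weakly connected, that the odd tiers amplify referrals, and that cascades of referrals have finite mean. The model then satisfies the primitive assumptions of Menzel (2021), and the pairwise stable network is unique on an event of asymptotic probability at least 6/7. Although all shocks are i.i.d. with exponential tails, the number of links from an even-tier agent to the adjacent tiers has a Pareto tail. Its index $\alpha$ solves an explicit equation and can take any value above one. Conditional on the uniqueness event, the number of links per agent is root-$n$ normal if $\alpha>2$. On the open set of payoffs with $\alpha<2$, it converges at rate $n^{1-1/\alpha}$ with an $\alpha$-stable limit. For every $\alpha$, some star count fails to concentrate at the root-$n$ rate.

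**JEL Classification:** C1, C31, D85
**Keywords:** Network Formation, Transitivity, Large-Network Asymptotics, Stable Laws, Power Laws

## 1. Introduction

We study the sampling distribution of network moments when agents have an incentive to link to the neighbors of their neighbors. Such incentives are among the main reasons for modeling network formation as a game. A common neighbor can help to enforce an agreement (Jackson, Rodriguez-Barraquer and Tan, 2012), and many relationships begin with a referral (Jackson and Rogers, 2007). Each new link creates further common neighbors, so one decision can propagate far through the network.

Inference from a single network depends on how this propagation affects averages. Leung and Moon (2026) obtain a central limit theorem by bounding the strength of strategic effects. Menzel (2021) argues that no such bound is needed in a sparse, exchangeable model, because dependence is either local or carried by aggregate state variables. His theorems are stated for node-specific effects. For edge-specific effects, which include transitivity, his Appendix A asserts without proof that the arguments carry over.

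### Contribution

We show that the Gaussian theory does not extend to edge-specific effects under the primitive assumptions of that paper. For a class of tiered referral models, we also determine what replaces it. In these models types are finite, shocks are i.i.d., and payoffs depend on the network through one common-neighbor indicator. Under Assumptions 2.1 and 2.2 below, the asymptotics are governed by the root $\alpha>1$ of an explicit equation $\varphi(\alpha)=1$.

1. Degrees have a power law. The fraction of agents who are in an even tier and have more than $x$ links to adjacent tiers converges to a limit of exact order $x^{-\alpha}$ (Theorem 5.1).
2. The number of links per agent is asymptotically normal if $\alpha>2$. If $\alpha<2$, it converges more slowly and has an $\alpha$-stable limit (Theorem 5.2). The exponent of the rate can be arbitrarily close to zero.
3. At every admissible parameter value, counts of stars with at least $\alpha/2$ leaves fail to concentrate at the root-$n$ rate (Theorem 5.3).

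The last two results are conditional on an event on which the equilibrium is unique. Its asymptotic probability is at least $6/7$ and approaches one as the number of tiers grows. The non-Gaussian limit therefore cannot be attributed to equilibrium selection. It also holds on an open set of payoffs, so it is not a feature of a tipping point.

The mechanism is multiplicative. An agent inherits a clientele from a neighbor, and that clientele grows or shrinks by a factor that depends on the agent's own linking cost. All referrals to the agent share this cost, so it does not average out. A run of low-cost agents is exponentially unlikely, but it produces an exponentially large cascade.

The tier structure is what makes exact limits tractable. Appendix A shows that polynomial lower bounds on degree tails also arise for plain transitivity in directed networks with identical agents. Our results do not contradict Menzel's theorems for bounded node-specific effects.

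### Literature

The asymptotic sequence we use, including a transitivity payoff that grows with the network, is due to Menzel (2016, 2021). Leung (2019) and Leung and Moon (2026) give a law of large numbers and a central limit theorem for spatial models with subcritical interactions. Chandrasekhar and Jackson (2016) prove asymptotic normality for models built from randomly formed subgraphs. Gao and Li (2026) develop finite-sample inference from a single network. To our knowledge, stable limits have not previously been obtained for pairwise stable networks.

Triadic closure is known to generate power laws in *growing* networks, where old nodes have more time to collect links (Jackson and Rogers, 2007). Lambiotte, Krapivsky, Bhat and Redner (2016) find anomalous fluctuations of the link count in such a model. Our game is static and its agents are identically distributed.

The closest static process is the random transitive closure of Gravner and Kolesnik (2023). They show that, on a connected undirected graph of bounded degree, unrestricted closure with a constant acceptance probability fills in every acceptable pair. This motivates restricting the premium in order to keep the network sparse.

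The route from random products to power laws, through a change of measure and renewal theory, is that of Kesten (1973) and Goldie (1991). Jelenković and Olvera-Cravioto (2012) develop it on trees. Kesten, Kozlov and Spitzer (1975) derive stable limits from branching in a random environment, and Gabaix (2011) studies the aggregate consequences of heavy-tailed units. Our task is to find this structure in the equilibrium of a finite game, where cascades overlap. The counting of overlapping walks follows a standard method; see Bordenave, Lelarge and Massoulié (2018).

Section 2 describes the model. Section 3 represents the equilibrium in terms of cascades, and Section 4 derives their tail behavior. Section 5 states the limit theorems and Section 6 concludes. Proofs are in the appendices.

## 2. Setup

There are $n$ agents, and $\mathbf L=(L_{ij})$ is the adjacency matrix of an undirected network. Agent $i$ belongs to a tier $x_i\in\mathbb Z_K$, where $K=2\kappa\ge6$. We call agents in even tiers *sellers* and agents in odd tiers *buyers*. A pair is *adjacent* if its tiers differ by $\pm1$ modulo $K$.

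### 2.1. Network Moments

Let $Y_i$ be the number of links between seller $i$ and agents in adjacent tiers. We consider the link count and the counts of $p$-stars,
$$\hat m_n=\frac1n\sum_{i<j}L_{ij},\qquad \hat s_{p,n}=\frac1n\sum_{i\text{ seller}}\binom{Y_i}{p}.$$
The first is half the average degree, the simplest dyadic moment in the class of Menzel (2021).

### 2.2. Structural Model

The marginal benefit and cost to $i$ of a link to $j$ are
$$U_{ij}(\mathbf L)=U^*(x_i,x_j;T_{ij})+\sigma_n\varepsilon_{ij},\qquad MC_i=\max_{k\le J}\sigma_n\varepsilon_{i0,k}.$$
We set $T_{ij}=1$ if, for some $k$, the tiers of $i$ and $j$ are $\{k+1,k+2\}$ and the two agents have a common neighbor in tier $k$. Otherwise $T_{ij}=0$.

**Assumption 2.1 (Payoffs).** The tiers are i.i.d. uniform. The shocks are i.i.d. standard Gumbel and independent of the tiers. $J$ is the integer closest to $n^{1/2}$, and $\sigma_n=1+O(n^{-1/2})$. For fixed real matrices $\theta_0,\theta_1$,
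$$U^*(x,x';0)=\theta_0(x,x'),\qquad U^*(x,x';1)=\tfrac12\log n+\theta_1(x,x').$$

This includes the scale $\sigma_n$ that Menzel (2021) prescribes for Gumbel shocks. The term $\frac12\log n$ makes the probability of accepting a referral converge to a number strictly between zero and one.

The *weights* $w_i=J\exp(-MC_i/\sigma_n)$ are i.i.d. standard exponential. Given $w_i$, agent $i$ accepts a link with systematic payoff $U^*$ with probability
$$1-\exp\{-w_ie^{U^*/\sigma_n}/J\}.\tag{2.1}$$

### 2.3. Solution Concept

A network is *pairwise stable* (a PSN) if $L_{ij}=1$ exactly when $U_{ij}(\mathbf L)\ge MC_i$ and $U_{ji}(\mathbf L)\ge MC_j$ (Jackson and Wolinsky, 1996). The observed network may be any PSN.

Call a pair *basic* if both agents accept it at $T_{ij}=0$. Call an adjacent pair *open* if both accept it at $T_{ij}=1$. For large $n$, pairwise stability reads
$$L_{ij}=1\iff ij\text{ is basic, or }ij\text{ is open and }T_{ij}=1.\tag{2.2}$$
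The right side is increasing in $\mathbf L$, so a least and a greatest PSN exist.

### 2.4. Additional Restrictions

Let $w$ be standard exponential, and define
$$\beta(x,x')=K^{-1}e^{\theta_0(x,x')+\theta_0(x',x)},\qquad d_k=\beta(k,k+2),$$
$$c_k^{\pm}(w)=1-\exp\{-we^{\theta_1(k,k\pm1)}\},\qquad c_k=c_k^+c_k^-.$$
Thus $d_k$ is the limiting mean number of basic links from an agent in tier $k$ to tier $k+2$. For odd $k$ put $\lambda_k=d_k\mathbb E[w^2c_k(w)]$. For even $k$ put $\varphi_k(p)=d_k\lambda_{k+1}^p\mathbb E[w^2c_k(w)^p]$, and let
$$\varphi(p)=\prod_{k\text{ even}}\varphi_k(p)^{1/\kappa}.$$
A product of $\ell$ consecutive factors $\varphi_k(p)$ lies between two constant multiples of $\varphi(p)^\ell$. We use this repeatedly.

**Assumption 2.2 (Link Intensities).** (i) $\bar d:=\max_{k\text{ even}}d_k<1/4$. (ii) $\lambda_k>1$ for every odd $k$. (iii) $\varphi(1)<1$.

These inequalities define an open set of $(\theta_0,\theta_1)$. The function $\log\varphi$ is convex, with $\varphi(0)<1/2$ by (i) and $\varphi(p)\to\infty$ by (ii). Hence there is a unique $\alpha>1$ with
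$$\varphi(\alpha)=1.$$
Moreover $\varphi<1$ on $[0,\alpha)$ and $\varphi'(\alpha)>0$. In particular, $\alpha<2$ if and only if $\varphi(2)>1$.

**Example 2.1.** Let $\theta_1\equiv0$, $d_k=1/10$ for even $k$, and $d_k=d$ for odd $k$. Then $\lambda_k=85d/54$, $\varphi(1)\approx0.2478\,d$ and $\varphi(2)\approx0.3309\,d^2$. Up to rounding, Assumption 2.2 holds for $0.635<d<4.036$, and $\alpha<2$ for $d>1.738$. As $d$ runs through the admissible interval, $\alpha$ takes every value in $(1,\infty)$.

## 3. Cascades and Random Network Neighborhoods

Throughout, $C$ denotes a constant whose value may change. We write $\tilde O(b_n)$ for a quantity bounded by $b_n$ times a power of $\log n$.

In the finite network we condition on $\max_iw_i\le3\log n$. This event has probability at least $1-n^{-2}$, and the weights remain i.i.d. Given tiers and weights, distinct pairs are independent. By (2.1), up to factors $1+\tilde O(n^{-1/2})$,
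$$\mathbb P(ij\text{ basic})=\frac{K\beta(x_i,x_j)w_iw_j}{n},\qquad \mathbb P(ij\text{ open})=c^+_{x_i}(w_i)\,c^-_{x_j}(w_j)\quad(x_j=x_i+1).\tag{3.1}$$

### 3.1. Strips and Pairwise Stability

Orient each basic link between tiers $k$ and $k+2$ toward tier $k+2$. These links form the *seller graph* on the even tiers and the *buyer graph* on the odd tiers. A *component* always means a connected component of the seller graph, ignoring orientation. Let
$$\mathcal A_n=\{\text{the seller graph has no directed cycle}\}.$$

**Definition 3.1.** A *strip* is a sequence of agents $(u_0,\dots,u_m)$ with $m\ge1$ and $x_{u_t}=x_{u_0}+t$, such that $u_0u_1$ and all pairs $u_tu_{t+2}$ are basic, and all pairs $u_tu_{t+1}$ with $t\ge1$ are open. Its *end pair* is $u_{m-1}u_m$. It is *simple* if its agents are distinct.

**Lemma 3.1.** *In every PSN, a non-adjacent pair is linked if and only if it is basic. An adjacent pair whose seller lies in a component without directed cycles is linked if and only if it is the end pair of a strip. In particular, the PSN is unique on $\mathcal A_n$.*

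**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, $\liminf_n\mathbb P(\mathcal A_n)\ge1-(2^\kappa-1)^{-1}\ge6/7$. For every sequence of PSNs, $\mathbb P(L_{12}=1)$ and $\mathbb P(T_{12}=1)$ are $O(1/n)$.*

It follows that $\mathbb E\exp\{2|U^*(x,x';T_{12})-U^*(x,x';0)|\}$ is bounded, which is the growth condition in Assumption 2.5(iv) of Menzel (2021). The other parts of his Assumptions 2.1–2.6 hold by construction for the moment $\hat m_n$, with $t_0=0$ and, for instance, the least PSN. His remaining assumption concerns an aggregate fixed-point mapping, which he does not construct for edge-specific effects.

### 3.2. Sampling Representation

We first describe the limiting distribution of components. Draw a root with a uniform tier and a standard exponential weight, and discard it if it is a buyer. A seller with tier $k$ and weight $w$ has Poisson$(d_kw)$ further successors and Poisson$(d_{k-2}w)$ further predecessors. Their weights are i.i.d. with density $we^{-w}$. Let $\nu$ be the law of the resulting unrooted tree $\mathcal C$, weighted by $1/|\mathcal C|$. This is the usual per capita measure of components in an inhomogeneous random graph (Bollobás, Janson and Riordan, 2007).

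Call a component *moderate* if it has at most $C_0\log n$ sellers, where $C_0$ is a large constant. Put $\ell_n=\lceil2\log_2n\rceil$.

**Lemma 3.2.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(a) There is an event $\mathcal R_n$ of probability $1-O(1/n)$ on which all components are moderate, no directed path has more than $\ell_n$ sellers, and each tier has $n/K+\tilde O(n^{1/2})$ agents. The expected number of sellers in components that are not trees is $O(1)$.*

*(b) On moderate trees with weights at most $3\log n$, the mean measure of components is $(1+\tilde O(n^{-1/2}))\,n\nu$. For fixed $j$, the mean measure of ordered $j$-tuples of distinct moderate components, trees or not, is $1+\tilde O(1/n)$ times the product of the mean measures.*

Given $\mathcal C$, the *limiting cascade* is generated as follows.

- For each seller $i$ and each tier $k=x_i\pm1$, a Poisson$(\beta(x_i,k)w_i)$ number of buyers in tier $k$ have a basic link to $i$. We call them *seeds*.
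- Each seed is the root of its own tree of buyers. A buyer with tier $k$ and weight $w$ has Poisson$(d_kw)$ successors. All buyer weights are i.i.d. with density $we^{-w}$.
- The other adjacent pairs are open independently, with the probabilities in (3.1).

We write $\nu(f)$ for the integral of $f$ over both $\mathcal C$ and its cascade.

A *route* $\rho$ is a directed path $(i_1,\dots,i_\ell)$ of distinct sellers, together with at least one slot for a buyer. There is a slot between any two consecutive sellers, and optionally one before $i_1$ and one after $i_\ell$. Let $X(\rho)$ and $X^*(\rho)$ count the simple strips along $\rho$ in the finite network and in the limiting cascade. Put $\mu(\rho)=\mathbb E[X^*(\rho)\mid\mathcal C]$.

Seller $i$ has the *multiplier*
$$M_i=\lambda_{x_i+1}\,c_{x_i}(w_i).$$
For a directed path or a route, $\Pi$ denotes the product of all its multipliers and $\Pi^\circ$ the product over its interior sellers. Empty products equal one. We write $w_\rho$ for the weight of the first seller, and $y_\rho$ for the largest value of $\Pi$ over subpaths of $\rho$, including the empty one.

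Each interior buyer slot contributes a factor $\lambda_k$ to $\mu(\rho)$, and each interior seller a factor $c_{x_i}(w_i)$. Therefore
$$\mu(\rho)=g(\rho)\,\Pi^\circ(\rho),\qquad 0<g(\rho)\le Cw_\rho.\tag{3.2}$$
For $\ell\ge3$, $g(\rho)$ depends only on the optional slots and on the tiers and weights of the two end sellers.

Let $\mathcal S$ be generated by all tiers, the sellers' weights and the seller graph.

**Lemma 3.3.** *Suppose Assumptions 2.1 and 2.2 hold. Conditional on $\mathcal S$, the following statements hold uniformly on $\mathcal R_n$ and over routes $\rho,\rho'$.*

*(a) $\mathbb EX(\rho)=(1+\tilde O(n^{-1/2}))\mu(\rho)$. The expected number of non-simple strips along $\rho$ is $\tilde O(\Pi^\circ(\rho)/n)$.*

*(b) If $\rho$ and $\rho'$ lie in different components, then $\mathrm{Cov}(X(\rho),X(\rho'))\le\tilde O(y_\rho y_{\rho'}/n)$.*

*(c) If they lie in the same tree and $y_{\rho'}\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, then*
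$$\mathbb EX(\rho)X(\rho')=(1+\tilde O(n^{-1/2}))\,\mathbb EX^*(\rho)X^*(\rho')+\tilde O(y_\rho y_{\rho'}^2/n).$$
*In this case, the expected number of pairs of different simple strips along $\rho$ and $\rho'$ with the same end pair is $\tilde O(y_\rho y_{\rho'}/n)$.*

*(d) Fix $r$ and $j$. In any $j$ tree components, the strips with at most $r$ sellers can be coupled with those of independent limiting cascades so that they agree with probability $1-o(1)$.*

By part (d), finitely many neighborhoods are asymptotically independent, as Menzel's sampling representation suggests. That property alone does not control the variance of an average over all neighborhoods.

## 4. Tail Behavior of the Limiting Model

Assumptions 2.1 and 2.2 are maintained in this section. Let $Y_i^*$ be the sum of $X^*(\rho)$ over routes with last seller $i$. Then $Z^*=\sum_iY_i^*$ is the number of adjacent links in the cascade.

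### 4.1. Moments along a Route

Fix $r\ge3$. If $\rho$ has more than $r$ sellers, let $\rho|r$ be its initial part up to the buyer slot after $i_r$, and put
$$X_r^*(\rho)=X^*(\rho|r)\,\mu(\rho)/\mu(\rho|r).$$
For shorter routes put $X^*_r(\rho)=X^*(\rho)$. Define $X_r$ from $X$ in the same way.

**Lemma 4.1.** *Write $\pi_a=(i_a,\dots,i_\ell)$. Conditional on $\mathcal C$, for every integer $p\ge1$,*
$$\mathbb EX^*(\rho)^p\le C_p\,\mu(\rho)\Big(\mu(\rho)+\sum_a\Pi^\circ(\pi_a)\Big)^{p-1},\qquad \mathbb E\big(X^*(\rho)-X^*_r(\rho)\big)^2\le C\mu(\rho)\sum_{a\ge r}\Pi^\circ(\pi_a).$$

### 4.2. The Peak of a Component

Let $y=y(\mathcal C)$ be the maximum of $\Pi(\pi)$ over directed paths in $\mathcal C$. The maximizer is $\nu$-almost everywhere unique, and we call it the *peak*. For a directed path $\pi$, let $\mathrm{dev}(\pi)$ be the distance between the first sellers of $\pi$ and the peak, plus the distance between their last sellers.

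For $t\ge0$, let $\nu_t$ be the restriction of $e^{\alpha t}\nu$ to $\{e^t<y\le e^{t+1}\}$. Define
$$H_{\epsilon,h}=\sum_{\pi:\ \mathrm{dev}(\pi)\ge h}\big[(1+w_\pi)\,\Pi^\circ(\pi)/y\big]^\epsilon.$$
The next lemma says that a large cascade is carried by paths close to the peak.

**Lemma 4.2.** *We have $\sup_t\nu_t(1)<\infty$. For $\epsilon\in(0,1]$ and $p\ge1$, there are $C$ and $\gamma<1$ such that $\nu_t(H_{\epsilon,h}^p)\le C\gamma^h$ for all $t,h\ge0$.*

### 4.3. Pareto Tails

Let $e_r(\mathcal C)=\sum_\rho\mathbb E[(X^*(\rho)-X_r^*(\rho))^2\mid\mathcal C]^{1/2}$ and $G(x)=\nu(\#\{i:Y_i^*>x\})$.

**Proposition 4.1.** *(a) There is a sequence $\epsilon_r\to0$ such that, for $x\ge1$ and integers $p>\alpha$,*
$$\nu(y>x)\le Cx^{-\alpha},\qquad\nu(Z^{*p};\,y\le x)\le C_px^{p-\alpha},\qquad\nu(e_r;\,y>x)\le\epsilon_rx^{1-\alpha}.$$
*(b) There are $C_Z,C_Y\in(0,\infty)$ such that $x^\alpha\nu(Z^*>x)\to C_Z$ and $x^\alpha G(x)\to C_Y$ as $x\to\infty$.*

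## 5. Asymptotic Results

The first result holds for every rule of equilibrium selection and requires no conditioning.

**Theorem 5.1 (Power Law).** *Suppose Assumptions 2.1 and 2.2 hold. For every sequence of PSNs and every $x\geq0$,*
$$\frac1n\#\{\text{sellers }i:Y_i>x\}\xrightarrow{p}G(x),$$
*and $G(x)\sim C_Yx^{-\alpha}$ as $x\to\infty$.*

The limiting number of links per agent is
$$m_0=\frac1{2K}\sum_{x-x'\ne\pm1}\beta(x,x')+\nu(Z^*).$$
It is finite because $\alpha>1$. Our main result describes the error of this approximation.

**Theorem 5.2 (Limit Distribution).** *Suppose Assumptions 2.1 and 2.2 hold. Conditional on the event $\mathcal A_n$, on which the PSN is unique, the following statements are true.*

*(a) If $\alpha>2$, there are constants $m_n\to m_0$ and $V\in(0,\infty)$ such that*
$$\sqrt n\,(\hat m_n-m_n)\xrightarrow{d}N(0,V).$$

*(b) If $\alpha<2$, then*
$$n^{1-1/\alpha}(\hat m_n-m_0)\xrightarrow{d}W,\qquad \mathbb Ee^{\mathrm isW}=\exp\Big\{C_Z\int_0^\infty(e^{\mathrm isx}-1-\mathrm isx)\,\alpha x^{-\alpha-1}dx\Big\}.$$

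The variable $W$ is $\alpha$-stable, with mean zero and infinite variance. The Gaussian conclusion in part (a) is specific to the moment considered, as the next result shows.

**Theorem 5.3 (Star Counts).** *Suppose Assumptions 2.1 and 2.2 hold. For every integer $p\ge\alpha/2$ and every $A<\infty$,*
$$\sup_{b\in\mathbb R}\ \mathbb P\big(|\hat s_{p,n}-b|\le An^{-1/2}\,\big|\,\mathcal A_n\big)\to0.$$
*If $\alpha\le2$, the same holds for $\hat m_n$.*

Thus, conditional on $\mathcal A_n$, the link count is root-$n$ normal if and only if $\varphi(2)<1$. When $\varphi(2)\ge1$, consider any interval of length $O_P(n^{-1/2})$ around $\hat m_n$, and any target that is independent of the payoff-relevant variables. The unconditional asymptotic coverage is at most $1/7$, whichever equilibrium is selected.

## 6. Conclusion

Exchangeability, sparsity, thin-tailed shocks and uniqueness of equilibrium do not together imply a Gaussian limit when agents value common neighbors. In tiered referral models, a single number $\alpha$ determines the tail of the sellers' degrees and the rate and type of the limit for the link count.

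We have not identified the limit at $\alpha=2$, or the behavior of the link count outside $\mathcal A_n$. Feasible confidence intervals that adapt to $\alpha$ also remain to be developed.

## Appendix A. Transitivity without Tiers

Consider a directed network in which each ordered pair is basic with probability $d/n$ and open with probability $q$, independently. Start from the basic links. In each round, add every open pair $i\to j$ for which $i\to l\to j$ for some $l$.

Letting first $n$ and then the number of rounds go to infinity gives a limiting in-degree $Y$. It is the number of vertices that eventually link to the root of a Poisson$(d)$ Galton–Watson tree whose edges point toward the root.

**Proposition A.1.** *If $4dq<1$, then $\mathbb EY<\infty$. If $d>1$ and $q>0$, there is $C$ such that $\mathbb P(Y>x)\ge x^{-C}$ for all $x\ge2$.*

*Proof.* The first claim uses the Catalan bound of Gravner and Kolesnik (2023). A link spanning a path of $\ell$ edges requires one of at most $4^{\ell-1}$ bracketings of the path to have all of its $\ell-1$ pairs open. Hence $\mathbb EY\le\sum_\ell d^\ell(4q)^{\ell-1}$.

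For the second claim, choose $B$ with $\bar m:=d(1-(1-q^2)^B)>1$. With probability at least $e^{-Cm}$, the line of first children below the root has $(m+1)B+1$ vertices, and all pairs at distance at most $2B$ on this line, root included, are open. By induction on distance, these pairs are linked.

Call the last of these vertices $z$. Cut the others into blocks $I_0,\dots,I_m$ of size $B$, ordered from $z$ toward the root. Each member of $I_{t-1}$ links to all of $I_t$, and each member of $I_m$ links to the root.

Declare $z$ good. Declare a descendant of $z$ at depth $t\le m$ good if its parent is good and some member of $I_t$ forms an open pair with both of them. A good vertex at depth $t$ links to a member of $I_t$. Indeed, by induction its parent links to a member of $I_{t-1}$, and hence to all of its own open partners in $I_t$.

The children of different good vertices are tested on disjoint sets of pairs. The good vertices therefore dominate a Galton–Watson process with mean $\bar m$ and finite variance. Each good vertex at depth $m$ links to the root if that pair is open. Thus $\mathbb P(Y\ge\bar m^m/C)\ge e^{-Cm}/C$ for all $m\geq1$, which gives the claim. ∎

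## Appendix B. Proofs for Section 3

### B.1. Proof of Lemma 3.1

Non-adjacent pairs have $T_{ij}=0$, which gives the first claim. Along a strip, if $u_tu_{t+1}$ is a link, then $u_t$ is a common neighbor of $u_{t+1}$ and $u_{t+2}$. By (2.2) and induction, the end pair is a link.

Conversely, let $ij$ be a link with $x_j=x_i+1$ that is not basic. Then it is open, and some $l$ in tier $x_i-1$ is linked to both agents. The pair $lj$ is not adjacent, so it is basic. Repeat the argument with the link $li$. The sellers encountered form a backward directed walk, which must be finite in a component without directed cycles. The procedure therefore stops at a basic link, and it has traced out a strip. ∎

### B.2. Proof of Lemma 3.2

(a) By (3.1), the exploration of a component is dominated by the branching process defining $\nu$, with each $d_k$ slightly increased. After the first generation, its mean offspring is at most $4\bar d+o(1)<1$, and the offspring number has an exponential moment. Component sizes therefore have an exponential tail, uniformly in $n$ and also under $\nu$.

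The expected number of directed paths with $\ell$ sellers is at most $Cn2^{-\ell}$. Hoeffding's inequality controls the tier sizes. This gives $\mathcal R_n$.

A seller whose component is not a tree starts a path whose last vertex has an additional link to an earlier one. The expected number of such configurations with $v$ vertices is at most $Cv(4\bar d+o(1))^v$, which is summable.

(b) The density that given disjoint, marked, connected graphs are components is a product of four terms: the density of the marks, the probabilities of their links, the probabilities that all other pairs among their vertices are not links, and $(1-q)^{n-v}$. Here $v$ is their total size, and $q$ is the probability that another agent is joined to one of them. By (3.1),
$$q=(1+\tilde O(n^{-1/2}))\,n^{-1}\sum_i(d_{x_i}+d_{x_i-2})w_i.$$
For a single tree, substituting (3.1) and summing over labels gives $n$ times the density of $\nu$, with the stated error.

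For several components, $q$ is additive up to $\tilde O(n^{-2})$. The absence of links between them and the requirement of disjoint labels each contribute a factor $1+\tilde O(1/n)$. This proves the factorization. ∎

### B.3. Proof of Lemma 3.3

Write $\mathsf L$ for a power of $\log n$ that may change between occurrences. Group the assignments of buyers to slots by their *pattern*, which records the slots that hold the same buyer.

By (3.1), up to a factor $1+\tilde O(n^{-1/2})$, the expected count of a pattern is the average over buyer weights of a product with the following factors:

- $n/K$ for each distinct buyer;
- $K\beta ww'/n$ for each distinct basic link involving a buyer;
- two acceptance factors for each further pair that must be open.

A buyer in an interior slot with one incoming and one outgoing link contributes at most $\lambda_k$.

*(a)* The pattern with distinct buyers gives the first claim.

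For the other patterns, follow the buyers in order. A step is *fresh* if it reaches a new buyer, and *closing* if it uses a new link to reach an earlier buyer. All other steps reuse a link. A non-simple pattern has $j\ge1$ closing steps, and hence $j$ more basic links involving buyers than it has buyers.

All but $O(j)$ buyers have one incoming and one outgoing link. The exceptions carry $O(j)$ link ends, and their weights are at most $3\log n$. Since the sellers are distinct, the pairs that must be open are distinct, so every interior seller retains its factor $c_{x_i}(w_i)$. Inserting a factor $\lambda_k>1$ for each repeated slot only increases the bound. Each pattern therefore contributes at most $\Pi^\circ(\rho)(\mathsf L/n)^j$.

It remains to count patterns. A fresh step can only be followed by a fresh or a closing step, so there are at most $j+1$ runs of fresh steps. The graph traced by the walk can thus be chosen in at most $\mathsf L^j$ ways.

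If the walk ends with a fresh run, delete that run. In the remaining graph all out-degrees are positive, and their excesses over one sum to $j-1$. Any $\kappa\ge3$ consecutive buyers are in different tiers, so the product of their out-degrees is at most $2^{j-1}$. The number of walks of a given length from a given vertex is at most the largest product of out-degrees along such a walk. Here that product is at most
$$2^{(j-1)\lceil\ell_n/3\rceil}\le(Cn^{2/3})^{j-1}.$$
Summing over $j\ge1$ gives $\tilde O(\Pi^\circ(\rho)/n)$.

*(b) and (c)* Consider two simple strips. Regard the initial basic link of a strip as pointing to its buyer. Call a link of the second strip *closing* if it is not a basic link of the first strip but points to one of the first strip's buyers. Let $j$ be the number of closing links.

If $j=0$, there are two possibilities. Either the strips share no buyer, or they share the initial link and an initial segment of buyers and no other buyer. These are exactly the patterns that occur in the limiting cascade, and they give the main term in (c). For different components only the first possibility arises, and it contributes at most $\mathbb EX(\rho)\,\mathbb EX(\rho')$.

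For each $j\ge1$ there are at most $\mathsf L^j$ patterns. In different components, the two strips share no buyer–seller pair. The argument of (a) then bounds each pattern by $\mathbb EX(\rho)\,\Pi^\circ(\rho')(\mathsf L/n)^j$. This proves (b).

Within one tree, the buyers used only by the second strip form at most $j+1$ runs of consecutive slots. Pairs containing these buyers are not used by the first strip. Each run therefore contributes at most $\mathsf L$ times a product of consecutive multipliers, which is at most $\mathsf Ly_{\rho'}$. Each closing link contributes at most $\mathsf L/n$. Dropping all other requirements on the second strip bounds the total by
$$\mathbb EX(\rho)\sum_{j\ge1}(\mathsf L/n)^j(\mathsf Ly_{\rho'})^{j+1}=\tilde O(y_\rho y_{\rho'}^2/n).$$

Suppose now that the end pairs coincide. If $j=0$, the strips have the same buyers and the same first and last sellers, so in a tree they are identical. If $j\ge1$, the last buyer of the second strip is shared, so there are at most $j$ runs. This saves one factor $y_{\rho'}$ and completes (c).

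*(d)* Explore the seeds of the given components, and their successors to depth $r$. The expected number of buyers found is $\tilde O(1)$. By (3.1), each step can be coupled with its Poisson counterpart with error $\tilde O(n^{-1/2})$. The probability of finding any buyer twice is $o(1)$. The indicators of open pairs can be coupled in the same way. ∎

### B.4. Proof of Proposition 3.1

For large $n$, the expected number of directed seller cycles of length $j\kappa$ is at most $2^{-j\kappa}$. Summing over $j$ gives the first claim.

For the second claim it suffices to consider the greatest PSN, which is exchangeable, and to show that the expected number of pairs with $T_{ij}=1$ is $O(n)$. By Lemma 3.2(a), the complement of $\mathcal R_n$ and the sellers outside tree components contribute $O(n)$. The event $\max_iw_i>3\log n$ contributes $O(1)$.

By Lemma 3.1, any other such pair ends a sequence that meets all requirements of a strip, except possibly that its last pair be open. Neither the upper bound in (3.2) nor the upper bounds in the proof of Lemma 3.3(a) use that requirement. The expected number of these pairs is therefore at most
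$$C\,\mathbb E\Big[\sum_\rho(1+w_\rho)\Pi^\circ(\rho);\ \mathcal R_n\Big]\le Cn\sum_\ell\varphi(1)^\ell=O(n).$$
Finally, every link is basic or has $T_{ij}=1$. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Lemma 4.1

Count ordered $p$-tuples of strips by adding one strip at a time, using the Mecke formula for Poisson processes. The first strip contributes $\mu(\rho)$. For each later strip there are three cases.

- It has a new seed and contributes $\mu(\rho)$.
- It repeats an earlier strip and contributes $1=\Pi^\circ(\pi_\ell)$.
- It leaves the earlier strips after a buyer $b$ who precedes some seller $i_a$. The expected number of such continuations is at most $Cw_b\Pi^\circ(\pi_a)$.

There are fewer than $p$ earlier strips to choose from. The extra powers of buyer weights change the expectations by bounded factors. This proves the first inequality.

For the second, let $\rho$ have more than $r$ sellers. Condition on the partial strips up to $i_r$ and on the weights of their last buyers. The conditional means of $X^*(\rho)$ and $X^*_r(\rho)$ are both proportional to the sum of these weights. Their unconditional means agree, so their conditional means agree as well.

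The conditional variance of $X^*(\rho)$ counts pairs of strips that share a buyer after $i_r$. Its expectation is at most $C\mu(\rho)\sum_{a>r}\Pi^\circ(\pi_a)$. The count $X^*(\rho|r)$ is conditionally Poisson, so the expected conditional variance of $X_r^*(\rho)$ is $\mu(\rho)^2/\mu(\rho|r)$. Since $\mu(\rho|r)$ contains both acceptance factors of $i_r$,
$$\mu(\rho)/\mu(\rho|r)\le C\,\Pi^\circ(\pi_r).\tag{C.1}$$
The second inequality follows. ∎

### C.2. Proof of Lemma 4.2

*Change of measure.* Root the tree at the first seller of a directed path, and apply the Mecke formula along the path. For $f\ge0$ this gives
$$\nu\Big(\sum_\pi f(\mathcal C,\pi)\Big)=\frac1K\sum_{k\text{ even}}\sum_{\ell\ge1}\mathbb E\Big[f\prod_{a<\ell}d_{k+2(a-1)}w_aw_{a+1}\Big].$$
On the right, $\pi$ is a *spine* of $\ell$ sellers starting in tier $k$, with i.i.d. exponential weights. Each spine seller carries an independent side tree, generated as in Section 3.2.

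Now multiply and divide by $\prod_aM_a^\alpha$, and write $S_\ell=\sum_a\log M_a$. We obtain
$$\nu\Big(\sum_\pi f(\mathcal C,\pi)\Big)=\sum_{k,\ell}b_{k,\ell}\,\tilde{\mathbb E}_{k,\ell}\big[e^{-\alpha S_\ell}f\big].\tag{C.2}$$
Under $\tilde{\mathbb E}_{k,\ell}$ the spine weights are independent. Their densities are proportional to $w^\delta M^\alpha e^{-w}$, where $\delta$ is the seller's degree within the spine. Since $\varphi(\alpha)=1$, the positive constants $b_{k,\ell}$ are $\kappa$-periodic in $\ell\ge2$.

Over $\kappa$ consecutive interior sellers, the sum of the $\log M_a$ has a density and mean $\kappa\varphi'(\alpha)>0$. The product of the $M_a^{-1}$ has mean $\varphi(\alpha-1)^\kappa<1$.

*A renewal bound.* We use the renewal theorem in the following form (Feller, 1971, Section XI.9). For a non-lattice random walk with finite positive mean, the expected number of visits to $[x,x+1]$ is bounded in $x$. As $x\to\infty$, the occupation measure shifted by $x$ converges vaguely to Lebesgue measure divided by the mean.

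Let $R_t(f)=\sum_{k,\ell}\tilde{\mathbb E}_{k,\ell}[f;\,t<S_\ell\le t+1]$, where $f$ is evaluated with the spine in the role of the peak. Dropping the requirement that the spine be the peak gives $\nu_t(f)\le CR_t(f)$.

Suppose that, for $\ell>2h$, $f$ is a fixed function of the first and last $h\geq1$ spine sellers and their side trees. Then
$$R_t(f)\le Ch\,\sup_{k,\ell}\tilde{\mathbb E}_{k,\ell}f.\tag{C.3}$$
To see this, bound the terms with $\ell\le2h$ directly. For the other terms, fix $\ell$ modulo $\kappa$, condition on both ends, and apply the renewal bound to the middle of the spine. Taking $f=1$ proves the first claim of the lemma.

*Paths with a given deviation.* Put $V_h=\sum_{\mathrm{dev}(\pi)=h}\Pi^\circ(\pi)/y$.

First suppose $\pi$ meets the spine in positions $a,\dots,b$, with $j$ sellers before this stretch and $j'$ after it. Then $h=j+j'+(a-1)+(\ell-b)$. The expected contribution of all such paths to $V_h$ is at most
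$$C\varphi(1)^{j+j'}\varphi(\alpha-1)^{a-1+\ell-b}.$$

Next suppose $\pi$ has $j$ sellers and lies at distance $j'\ge1$ from the spine, in a given side tree. Then $h=j+2j'+\ell-2$, and the contribution is at most
$$Cj\,\varphi(1)^j(4\bar d)^{j'}\varphi(\alpha-1)^\ell.$$

The number of cases is polynomial in $h$, and every base is less than one. For $\ell>2(h+1)$, each path with deviation $h$ contains the middle of the spine, whose multipliers cancel in $V_h$. So (C.3) gives, for some $\gamma<1$,
$$R_t(V_h)\le C\gamma^h.\tag{C.4}$$

*Higher moments.* Let $N_h$ be the sum of $1+w_i$ over the first and last $h+1$ spine sellers and their side trees. The side trees are subcritical, so (C.3) shows that each moment of $N_h$ under $\nu_t$ grows at most polynomially in $h$, uniformly in $t$.

A path is determined by its endpoints, and $\Pi^\circ(\pi)\le y$ under $\nu_t$. The terms of $H_{\epsilon,0}$ with deviation $h$ therefore sum to at most $N_h^2\min(V_h,1)^\epsilon$. By Cauchy–Schwarz and (C.4), every $L^p(\nu_t)$ norm of this bound decays exponentially in $h$. Minkowski's inequality completes the proof. ∎

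### C.3. Proof of Proposition 4.1

*(a)* Lemma 4.1, (3.2) and Minkowski's inequality give
$$\mathbb E[Z^{*p}\mid\mathcal C]^{1/p}\le Cy\,H_{1/p,0}H_{1,0}^{1-1/p},\qquad e_r\le Cy\big(H_{1/2,r/3}H_{1,0}^{1/2}+H_{1/2,0}H_{1,r/3}^{1/2}\big).$$
The second bound uses the fact that $\mathrm{dev}(\pi)<r/3$ and $a\ge r$ imply $\mathrm{dev}(\pi_a)\ge r/3$. By Lemma 4.2,
$$\sup_t\nu_t\big((Z^*/y)^p\big)<\infty\ \text{ for all }p,\qquad\sup_t\nu_t(e_r/y)\to0\ \text{ as }r\to\infty.\tag{C.5}$$

On $\{y\le1\}$, Lemma 4.1 bounds the conditional moments of $Z^*$ by polynomials in $\sum_i(1+w_i)$, and these are $\nu$-integrable. Summing over the windows $e^t<y\le e^{t+1}$ now gives the three inequalities.

*(b)* Let $\mathbf z\in\ell^1$ be the decreasing rearrangement of $(Y_i^*/y)_i$. Define $\mathbf z_r$ in the same way, but with $X^*_r$ in place of $X^*$ and using only routes with deviation at most $r$. By (C.5) and Lemma 4.2,
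$$\sup_t\nu_t(\|\mathbf z-\mathbf z_r\|_1)\to0\quad\text{as }r\to\infty.$$

Let $B_r$ be the event that no path with deviation at most $r$ has a larger product $\Pi$ than the spine. Since $\Pi\le C\Pi^\circ$, (C.4) shows that the event that $B_r$ holds but the spine is not the peak has $R_t$-measure at most $C\gamma^r$.

For long spines, both $\mathbf z_r$ and $B_r$ depend only on a bounded number of spine sellers at each end, their side trees, and the associated buyers. This is because the middle multipliers cancel in $\mu(\rho)/y$. Short spines cannot reach level $t$ when $t$ is large, since multipliers are bounded.

Take $f_1$ continuous with compact support and $f_2$ bounded and Lipschitz. For each $k$ and each residue of $\ell$ modulo $\kappa$, apply the renewal theorem to the middle of the spine. As $t\to\infty$,
$$\sum_{k,\ell}b_{k,\ell}\,\tilde{\mathbb E}_{k,\ell}\big[e^{-\alpha(S_\ell-t)}f_1(S_\ell-t)f_2(\mathbf z_r);B_r\big]\to Q_r(f_2)\int f_1(s)e^{-\alpha s}ds$$
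for a finite measure $Q_r$ on $\ell^1$.

The two approximation errors above vanish as $r\to\infty$, uniformly in $t$. Hence $(Q_r)$ is Cauchy in the bounded Lipschitz metric, and has a limit $Q$. By (C.2), the distribution of $(\log y-t,\mathbf z)$ under $e^{\alpha t}\nu$ converges weakly to $e^{-\alpha s}ds\otimes Q$ on every bounded interval of $s$.

Take $x=e^t$. The two tails in the statement are the integrals of $1\{e^s\|\mathbf z\|_1>1\}$ and $\#\{i:e^sz_i>1\}$. Both functions are continuous almost everywhere under the limit. Both are bounded by $\min\{e^s\|\mathbf z\|_1,(e^s\|\mathbf z\|_1)^p\}$, where $1<\alpha<p$. The moment bounds in part (a) therefore justify passing to the limit, and
$$C_Z=\alpha^{-1}Q(\|\mathbf z\|_1^\alpha)<\infty,\qquad C_Y=\alpha^{-1}Q\Big(\sum_iz_i^\alpha\Big)<\infty.$$

It remains to show positivity. The same argument gives $e^{(\alpha-1)t}\nu(Z^*;y>e^t)\to Q(\|\mathbf z\|_1)/(\alpha-1)$. The left side is at least
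$$e^{(\alpha-1)t}\,\nu\Big(\sum_\rho\mu(\rho)\,1\{t<\log\Pi(\rho)\le t+1\}\Big).$$
By (3.2), $\mu(\rho)/\Pi(\rho)$ is a positive function of the two ends of the route. So (C.2) and the renewal theorem show that this expression has a positive limit. Hence $Q(\mathbf z\ne0)>0$, and both constants are positive. ∎

## Appendix D. Proofs for Section 5

We work on $\mathcal R_n$, and sums over $\mathcal C$ run over moderate tree components. Put $\bar y=\max(y,1)$, $Z(\mathcal C)=\sum_\rho X(\rho)$ and $\bar Z(\mathcal C)=\sum_\rho\mu(\rho)$. Each moderate tree has $\tilde O(1)$ routes.

Let $F$ be the number of adjacent links and $N_0$ the number of other links, so that $n\hat m_n=N_0+F$.

By Lemma 3.2(b) and Proposition 4.1(a), $\max_{\mathcal C}\bar y=O_P(n^{1/\alpha})$ and $\sum_{\mathcal C}\bar y=O_P(n)$. In particular, Lemma 3.3(c) applies with probability tending to one.

Components that are not trees contain $O_P(1)$ sellers, so on $\mathcal A_n$ they carry $\tilde O_P(1)$ strips. In a tree, the number of distinct end pairs differs from $Z(\mathcal C)$ by at most the number of non-simple strips plus the number of pairs of simple strips with the same end pair. Lemmas 3.1 and 3.3 thus give, on $\mathcal A_n$,
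$$F=\sum_{\mathcal C}Z(\mathcal C)+\tilde O_P\Big(1+\frac1n\sum_{\mathcal C}\bar y^2\Big).\tag{D.1}$$

### D.1. Proof of Theorem 5.1

The expected fraction of agents who are sellers outside tree components of size at most $r$ vanishes as $n\to\infty$ and then $r\to\infty$.

In the remaining components, Lemma 3.1 determines each $Y_i$ from strips with at most $r$ sellers. Apply Lemmas 3.2(b) and 3.3(d) to one and to two components. They show that the corresponding fraction of sellers with $Y_i>x$ has vanishing variance, and that its mean converges to $\nu(\#\{i:Y_i^*>x\};|\mathcal C|\le r)$. Let $r\to\infty$ and apply Proposition 4.1(b). ∎

### D.2. Proof of Theorem 5.2(a)

For $m\ge1$, let $N_m$ count the simple strips $(u_0,\dots,u_m)$. Since $\nu(\bar y^2)<\infty$, (D.1) gives
$$n\hat m_n=\sum_{m=0}^{2\ell_n}N_m+\tilde O_P(1)\quad\text{on }\mathcal A_n.$$
Let $nm_n$ be the expectation of this sum. By (3.1), $\mathbb EN_m\le Cn\varphi(1)^{m/2}$, and dominated convergence gives $m_n\to m_0$.

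*Variance of long strips.* Strips on disjoint sets of agents are independent, so only overlapping pairs contribute to $\mathrm{Var}(N_m)$. The basic links of a simple strip form one undirected path. If two such paths intersect in $j+1$ connected pieces, their union has $j-1$ more links than agents. This gives a factor $n^{1-j}$, and there are at most $(Cm)^{3(j+1)}$ such patterns.

All but $O(j+1)$ agents in the union have one incoming and one outgoing basic link. The exceptions have at most four basic links and contribute bounded factors. A non-exceptional buyer contributes at most $\lambda_k$, which we assign to the preceding seller. If the two strips have different preceding sellers, we assign it to both, which is allowed because $\lambda_k>1$.

A non-exceptional seller then contributes as follows.

- If it lies on one strip only, it contributes $\varphi_k(1)$.
- If it lies on both strips with the same two neighboring buyers, it contributes $\varphi_k(1)$.
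- If it lies on both strips with four distinct neighboring buyers, it contributes $\varphi_k(2)$.

Other cases, and changes between these cases, occur only next to the ends of shared pieces or of the strips. There are $O(j+1)$ such places. Put $\gamma=\max\{\varphi(1),\varphi(2)\}<1$ and sum over $j$. This gives
$$\mathrm{Var}(N_m)\le Cn\,m^3\gamma^{m/2},\qquad1\le m\le2\ell_n.$$
It therefore suffices to treat $N^{(r)}=\sum_{m\le r}N_m$ for fixed $r$.

*Short strips.* A joint cumulant of indicators of strips and links vanishes unless their sets of agents overlap in a connected way. A connected family on $v$ agents requires at least $v-1$ distinct basic links. Every cumulant of $N^{(r)}$ is therefore $O(n)$. Its variance divided by $n$ converges, pattern by pattern. Hence $(N^{(r)}-\mathbb EN^{(r)})/\sqrt n$ is asymptotically normal.

The limiting variances converge to some $V<\infty$ as $r\to\infty$. Links within a tier are independent given everything else, and they affect no other link. Hence $V\ge(2K)^{-1}\sum_k\beta(k,k)>0$.

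*Conditioning.* Let $D_h$ count the directed seller cycles of length at most $h$. Its moments converge to those of a Poisson variable. A connected family that includes a cycle has at least as many basic links as agents, so all mixed cumulants of $D_h$ and $N^{(r)}/\sqrt n$ tend to zero. The two variables are thus asymptotically independent. The events $\{D_h=0\}$ and $\mathcal A_n$ differ with probability at most $C2^{-h}$, which proves the conditional statement. ∎

### D.3. Proof of Theorem 5.2(b)

Put $a_n=n^{1/\alpha}$. By (3.1), $N_0$ has mean $n(m_0-\nu(Z^*))+\tilde O(n^{1/2})$ and variance $O(n)$. Proposition 4.1(a) gives $\sum_{\mathcal C}\bar y^p=O_P(a_n^p)$ for $p=2,3$. Since $1<\alpha<2$, (D.1) yields
$$n(\hat m_n-m_0)=\sum_{\mathcal C}Z(\mathcal C)-n\nu(Z^*)+o_P(a_n)\quad\text{on }\mathcal A_n.$$
Fix $\delta>0$. Call a component *small* if $y\le\delta a_n$, and *large* otherwise.

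*Small components.* By Lemma 3.3(a)–(c), the conditional mean of $\sum_{\rm small}Z$ given $\mathcal S$ is $\sum_{\rm small}\bar Z+\tilde O_P(n^{1/2})$. Its conditional variance is at most
$$2\sum_{\rm small}\mathbb E[Z^{*2}\mid\mathcal C]+\tilde O\Big(\frac1n\sum_{\mathcal C}\bar y^3+\frac1n\Big(\sum_{\mathcal C}\bar y\Big)^2\Big).$$
The first term has expectation at most $C\delta^{2-\alpha}a_n^2$, by Proposition 4.1(a). The second is $o_P(a_n^2)$.

By Lemma 3.2(b), the variance of $\sum_{\rm small}\bar Z$ is at most $C\delta^{2-\alpha}a_n^2+\tilde O(n)$. Its mean is $n\nu(Z^*;y\le\delta a_n)+o(a_n)$. For the latter, note that the trees excluded in Lemma 3.2(b) have $\nu$-measure $O(n^{-2})$. Since $Z^*\in L^p(\nu)$ for $p<\alpha$, Hölder's inequality bounds their contribution by $O(n^{2/p-1})$, which is $o(a_n)$ for $p$ close to $\alpha$.

It follows that
$$a_n^{-1}\Big(\sum_{\rm small}Z-n\nu(Z^*;y\le\delta a_n)\Big)\xrightarrow{p}0\tag{D.2}$$
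as $n\to\infty$ and then $\delta\to0$.

*Large components.* Their expected number is bounded. Expand the square, apply Lemma 3.3(c) to the routes $\rho$ and $\rho|r$, and use (C.1). For fixed $r$, the conditional $L^2$ norms satisfy
$$\|X(\rho)-X_r(\rho)\|_2\le\|X^*(\rho)-X_r^*(\rho)\|_2+\tilde O\big(\bar y\,n^{-1/4}+\bar y^{3/2}n^{-1/2}\big).$$
Replacing $X$ by $X_r$ in the large components therefore changes their total by at most $\sum_{\rm large}e_r+o_P(a_n)$ in conditional $L^1$. The same holds for replacing $X^*$ by $X_r^*$. By Proposition 4.1(a),
$$\mathbb E\sum_{\rm large}e_r\le2\epsilon_r\delta^{1-\alpha}a_n.$$

Lemma 3.3(d) couples the $X_r$ with the $X^*_r$. Letting $r\to\infty$, we may thus replace the $Z(\mathcal C)$ of the large components by conditionally independent copies of $Z^*$. This changes the conditional characteristic function of $a_n^{-1}\sum_{\rm large}Z$ given $\mathcal S$ by $o_P(1)$.

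*Poisson approximation.* Consider disjoint classes of moderate components with bounded expected counts. By Lemma 3.2(b), their joint factorial moments factorize asymptotically, so the counts are asymptotically independent Poisson variables. After discretizing $f$, this gives
$$\mathbb E\prod f=\exp\Big\{\mathbb E\sum(f-1)\Big\}+o(1).$$
Here the product and the sum run over all moderate components, $|f|\le1$, and $f=1$ outside a class with bounded expected count.

Take $f=\mathbb E[e^{\mathrm isZ^*/a_n}\mid\mathcal C]$ on large trees, and $f=0$ on components with a directed cycle. Dividing by the same formula at $s=0$ gives
$$\mathbb E\Big[e^{\mathrm is\sum_{\rm large}Z/a_n}\,\Big|\,\mathcal A_n\Big]=\exp\big\{n\nu(e^{\mathrm isZ^*/a_n}-1;\,y>\delta a_n)\big\}+o(1).$$

*Conclusion.* Combine this with (D.2), which remains valid conditional on $\mathcal A_n$. By Proposition 4.1(a),
$$n\nu\big(|e^{\mathrm isZ^*/a_n}-1-\mathrm isZ^*/a_n|;\,y\le\delta a_n\big)\le Cs^2\delta^{2-\alpha}.$$
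Letting $\delta\to0$, the conditional characteristic function of $n(\hat m_n-m_0)/a_n$ equals
$$\exp\big\{n\nu(e^{\mathrm isZ^*/a_n}-1-\mathrm isZ^*/a_n)\big\}+o(1).$$
Finally, $n\nu(Z^*>a_nx)$ converges to $C_Zx^{-\alpha}$ and is bounded by $Cx^{-\alpha}$. Integration by parts and dominated convergence give the stated limit. ∎

### D.4. Proof of Theorem 5.3

Let $S^*=\sum_i\binom{Y_i^*}p$. We first show that $\nu(\mathrm{Var}(S^*\mid\mathcal C))=\infty$.

Given $\mathcal C$, the seeds form a Poisson process when each is marked with its buyer tree and its open pairs. The variance of a square-integrable Poisson functional is at least the integral, over the intensity measure, of the squared mean effect of adding one point (Last and Penrose, 2017, Chapter 18). Binomial coefficients are superadditive. Adding a seed that starts $x_\rho$ strips along each route $\rho$ therefore raises $S^*$ by at least $\sum_\rho\binom{x_\rho}p$.

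Let $\Lambda_\rho$ be the mean number of seeds that can start a strip along $\rho$. It is a constant multiple of $w_\rho$. From $\binom xp^2\ge C^{-1}x^{2p}-C$ and Jensen's inequality,
$$\mathrm{Var}(S^*\mid\mathcal C)\ge C^{-1}\sum_\rho\Lambda_\rho^{1-2p}\mu(\rho)^{2p}-C\sum_\rho\Lambda_\rho.$$
The second sum is $\nu$-integrable, because $\varphi(0)<1$. By (3.2), routes with $\ell$ sellers contribute at least $C^{-1}\varphi(2p)^\ell$ to the integral of the first sum. Since $2p\ge\alpha$, we have $\varphi(2p)\ge1$, and the integral diverges.

Now let $\mathcal H$ be generated by all primitives except the shocks $\varepsilon_{ij}$ of adjacent pairs. The event $\mathcal A_n$ belongs to $\mathcal H$. On that event, Lemma 3.1 shows that the contributions $S_{\mathcal C}$ of different components to $n\hat s_{p,n}$ are independent given $\mathcal H$.

Let $\tilde S_{\mathcal C}$ be the difference of two conditionally independent copies of $S_{\mathcal C}$, and define $\tilde S^*$ likewise. Esseen's (1968) inequality says that a sum of independent variables falls in an interval of length $\eta\ge\sqrt B$ with probability at most $C\eta\,(\sum\mathbb E\min(\tilde S^2,B))^{-1/2}$, where the $\tilde S$ are the symmetrized summands. For fixed $r,B$ and large $n$, it gives on $\mathcal A_n$
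$$\sup_b\mathbb P\big(|\hat s_{p,n}-b|\le An^{-1/2}\mid\mathcal H\big)\le CA\Big(\frac1n\sum_{|\mathcal C|\le r}\mathbb E[\min(\tilde S_{\mathcal C}^2,B)\mid\mathcal H]\Big)^{-1/2}.$$

Apply the argument of Section D.1, exploring the seeds of both copies. It shows that $n^{-1}\sum_{|\mathcal C|\le r}\min(\tilde S_{\mathcal C}^2,B)$ converges in probability to $\nu(\min(\tilde S^{*2},B);|\mathcal C|\le r)$. This average is bounded, so its conditional expectation has the same limit. As $r,B\to\infty$, the limit increases to $2\nu(\mathrm{Var}(S^*\mid\mathcal C))=\infty$. This proves the first claim.

The second claim is the case $p=1$, because $\hat m_n-\hat s_{1,n}=N_0/n$ is $\mathcal H$-measurable. ∎
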